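# When More Sensors Mean Slower Detection in Anonymous Heterogeneous Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection (QCD) is studied for $n$ heterogeneous sensors whose samples reach a fusion center unordered. The alphabet is arbitrary, the sensor distributions are mutually absolutely continuous, and each sensor has a finite Kullback-Leibler (KL) number. The large-network analysis of Sun, Zou, Zhang and Li excludes *balanced* changes, which preserve the average distribution of the sensors. It is shown that for such changes, adding sensors can make the optimal detector slower. For $K$ fixed groups in fixed proportions, every detectable balanced change has an order $m$ between $2$ and $2K-1$, and the upper limit is attained. The KL number of the network tends to a positive constant if $m=2$, and is asymptotic to an explicit multiple of $n^{2-m}$ if $m\ge3$. In the latter case, the optimal Lorden delay is found to first order as $n\to\infty$, uniformly in the false alarm constraint. The main tool is an expansion of the KL number, which also covers unbalanced changes through an exact reduction. Under bounds on the densities, a spectral gap and the sensors' KL numbers, the expansion is uniform in the alphabet and in the number of groups.

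## I. Introduction

In a QCD problem, the distribution of a data stream changes at an unknown time, and an alarm should follow quickly while false alarms stay rare. If the stream comes from labeled sensors, extra sensors never hurt, because the fusion center can ignore them. If the samples arrive unordered, it cannot.

Sun, Zou, Zhang and Li [1] studied this anonymous setting with $n$ sensors in $K$ groups, and proved that a mixture CuSum algorithm is exactly optimal. When the mean time to false alarm $\gamma$ is large, its delay is about $(\log\gamma)/I_n$, where $I_n$ is the KL number of one unordered sample. For finite alphabets they showed that $I_n=nf+o(n)$, and they designed an efficient test around the rate $f$. They assume that the change moves the average distribution of the sensors, which is exactly the condition $f>0$.

We ask what happens without this assumption. Suppose that one third of the sensors report Bernoulli$(5/6)$ bits, the others report Bernoulli$(1/3)$ bits, and a fault inverts every bit. Each sensor is strongly affected, but the average distribution stays Bernoulli$(1/2)$. We will see that the fault can be detected, and that as $\gamma\to\infty$ and then $n\to\infty$, the optimal delay is asymptotic to
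$$\frac{1029}{16}\,n\log\gamma .$$
Doubling the network doubles the delay. With $K$ groups, the factor $n$ can be as bad as $n^{2K-3}$.

Balanced changes also matter when $f>0$. We show that $I_n-nf$ is always the KL number of an associated balanced change.

### A. Related Works

The rate $f$ is the error exponent found by Chen and Wang [2], who observed that it can vanish. Marano and Willett [3] studied error exponents for unlabeled data from a finite alphabet. These results, like those in [1], concern the term that is linear in $n$.

The law of a shuffled sample is called a permutation mixture. Han and Niles-Weed [4] and Liang and Han [5] bounded its distance from the i.i.d. law with the same marginals, uniformly in $n$. Two mixtures that differ in one component are also compared in [4]. We borrow from [4] the Hoeffding expansion around the i.i.d. law and the use of complex Gaussian variables. Determinantal and Gaussian limits of normalized permanents appear in [6], [7], and the constant term of our expansion is the one that these works suggest. Our main concern is the terms below that constant.

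On a fixed finite alphabet, Shvets found the exact divergence constant when one user of a shuffler changes its input [8]. He also showed that when a bounded bundle of messages is hidden in an i.i.d. background, the first unmatched factorial moment sets the rate [9]. In our problem, all $n$ sensors may change and there is no i.i.d. background.

Moment matching gives total variation upper bounds for Poisson multinomial distributions [10]–[12]. In the entropic central limit theorem, the first non-Gaussian cumulant sets the rate and the constant [13]. A lattice Edgeworth expansion likewise predicts our constants for a fixed model on a finite alphabet. We use a different argument, which gives uniformity in the alphabet and allows all the sensors to be distinct. The number $2K-1$ is familiar from the identifiability of finite mixtures [14].

| Existing studies | This paper |
|---|---|
| [1]–[3]: the linear term | The remainder, including the case $f=0$ |
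| [4]–[7]: comparisons at constant order | Terms of order $n^{2-j}$ for each fixed $j$ |
| [8], [9]: boundedly many messages change, finite alphabet | All sensors change, arbitrary alphabet |
| [10]–[12]: total variation upper bounds | KL asymptotics with exact constants |

*Table I. Comparison with related works.*

### B. Main Contributions

We first reduce every change to a balanced one (Proposition 1). We then expand the KL number in terms of moment tensors of the sensor distributions (Theorem 1). For each fixed length of the expansion, the error depends on the model only through one regularity constant.

For fixed groups in fixed proportions, we deduce the leading behavior of $I_n-nf$ in every case, and the sharp worst-case exponent $2K-3$ (Theorem 2).

For a fixed balanced model of order at least three, we find the optimal delay uniformly in $\gamma$ (Theorem 3). We also give a CuSum test with $O(n)$ cost per step that attains this delay whenever $\gamma I_n$ is bounded away from zero (Theorem 4).

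### C. Paper Organization

Section II formulates the problem. Section III analyzes the KL number, and Section IV the detection delay. Section V evaluates an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Quickest Change Detection

Group $k\in\{1,\dots,K\}$ has $n_k\ge1$ sensors, and $\alpha_k=n_k/n$. The case $K=n$ is allowed. A sensor in group $k$ has distribution $p_{0,k}$ before the change time $\nu$ and $p_{1,k}$ from then on. Samples are independent across sensors and time. Write $\boldsymbol P_\theta=[p_{\theta,1}\cdots p_{\theta,K}]^T$.

**Standing assumption.** The $2K$ distributions are mutually absolutely continuous on a measurable space $\mathcal X$, and
$$\bar D=\sum_k\alpha_kD(p_{1,k}\|p_{0,k})<\infty .$$

At time $t$, the fusion center receives the samples $X^n[t]$ in an unknown order $\sigma_t$. Let $\Omega=(\sigma_1,\sigma_2,\dots)$. A stopping rule $\tau$ may toss independent coins at each step, and $\mathcal F_t$ denotes the samples and tosses up to time $t$. Define
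$$\mathrm{WADD}(\tau)=\sup_{\nu,\Omega}\operatorname{ess\,sup}\mathbb E^\nu_\Omega[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathrm{WARL}(\tau)=\inf_\Omega\mathbb E_\Omega^\infty[\tau].$$
This is Lorden's way of counting the delay [15], and it exceeds that of [1] by one. The optimal delay is
$$d_n(\gamma)=\inf\{\mathrm{WADD}(\tau):\mathrm{WARL}(\tau)\ge\gamma\}.$$

Let $\widetilde{\mathbb P}_\theta$ be the law of one uniformly shuffled sample. Put
$$\ell=d\widetilde{\mathbb P}_1/d\widetilde{\mathbb P}_0,\qquad I_n=D(\widetilde{\mathbb P}_1\|\widetilde{\mathbb P}_0)\le n\bar D .$$
The CuSum test with increment $\xi$ and threshold $b>0$ stops when $W[t]=W[t-1]^++\xi(X^n[t])$ reaches $b$, starting from $W[0]=0$. The mixture CuSum has $\xi=\log\ell$. We use three known facts.

- **(F1)** In the i.i.d. model with laws $\widetilde{\mathbb P}_0,\widetilde{\mathbb P}_1$, the Lorden delay of any rule is at most its WADD, and its mean time to false alarm is at least its WARL. Both are equalities for rules that ignore the order. This follows by averaging over $\Omega$; see [1].
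- **(F2)** The mixture CuSum has the smallest WADD among all rules whose WARL is at least its own [1], [16].
- **(F3)** If $n$ is fixed and $I_n>0$, then $d_n(\gamma)\sim(\log\gamma)/I_n$ as $\gamma\to\infty$ [1], [15].

### B. Notations

Let $\mu=\boldsymbol\alpha^T\boldsymbol P_1$. The rate in [1], [2] is
$$f=\inf\Big\{\sum_k\alpha_kD(U_k\|p_{0,k}):\boldsymbol\alpha^T\boldsymbol U=\mu\Big\}.\tag{1}$$
A change is **balanced** if $\boldsymbol\alpha^T\boldsymbol P_0=\mu$. For a balanced change we use the following objects.

- $H$ is the space of real mean-zero functions in $L^2(\mu)$. Its tensor powers carry the Hilbert norm $\|\cdot\|$. Elements of $H^{\otimes2}$ are also viewed as operators.
- $a_{\theta,k}=dp_{\theta,k}/d\mu-1\in H$.
- $M_{\theta,j}=\sum_k\alpha_ka_{\theta,k}^{\otimes j}$ and $\Delta_j=M_{1,j}-M_{0,j}$. Note that $M_{\theta,1}=0$.
- $\Sigma_\theta=\mathrm{Id}-M_{\theta,2}$, so that $\langle v,\Sigma_\theta v\rangle=\sum_k\alpha_k\operatorname{Var}_{p_{\theta,k}}(v)$.
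- The **order** $m$ is the least $j$ with $\Delta_j\ne0$.

A balanced change is **$B$-regular**, where $B\ge1$, if for all $\theta$ and $k$,
$$dp_{\theta,k}/d\mu\le B,\qquad\Sigma_\theta\succeq \mathrm{Id}/B,\qquad\bar D\le B.\tag{2}$$
Each balanced change is $B$-regular for some $B$ that depends only on $(\boldsymbol\alpha,\boldsymbol P_0,\boldsymbol P_1)$. Indeed, $dp_{\theta,k}/d\mu\le1/\alpha_k$. Also, $M_{\theta,2}$ has finite rank, and $\langle v,\Sigma_\theta v\rangle=0$ forces $v$ to be constant, hence zero.

Finally, define
$$D_{\rm G}=\tfrac12\big[\operatorname{tr}(\Sigma_0^{-1}\Sigma_1-\mathrm{Id})-\log\det(\Sigma_0^{-1}\Sigma_1)\big],\qquad
\kappa_j=\frac{(j-1)!}{2j}\big\langle\Delta_j,(\Sigma_0^{-1})^{\otimes j}\Delta_j\big\rangle .$$
The first quantity is the KL divergence between centered Gaussians with covariances $\Sigma_1$ and $\Sigma_0$.

## III. The KL Number of an Anonymous Network

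### A. Reduction to a Balanced Change

The following is an application of Csiszár's Pythagorean identity [17]. The point is that the identity survives shuffling.

**Proposition 1.** *The infimum in (1) is attained at a unique $\boldsymbol Q=[q_1\cdots q_K]^T$. The change from $\boldsymbol Q$ to $\boldsymbol P_1$ is balanced, its distributions are mutually absolutely continuous, and $\sum_k\alpha_kD(p_{1,k}\|q_k)=\bar D-f$. If $\widetilde{\mathbb Q}$ is the shuffled law of $\boldsymbol Q$, then*
$$I_n=nf+D(\widetilde{\mathbb P}_1\|\widetilde{\mathbb Q}).\tag{3}$$

*Proof.* Let $\bar p=\boldsymbol\alpha^T\boldsymbol P_0$, $r_k=dp_{0,k}/d\bar p>0$ and $Z_u=\sum_k\alpha_kr_ke^{u_k}$. Then $\min_ku_k\le\log Z_u\le\max_ku_k$.

On the hyperplane $\sum_k\alpha_ku_k=0$, the function $F(u)=\int\log Z_u\,d\mu$ is smooth and convex. For $u\ne0$ there, $F(\lambda u)/\lambda\to\max_ku_k>0$ as $\lambda\to\infty$. Hence $F$ has a minimizer $u$. The stationarity conditions say that $q_k=r_ke^{u_k}Z_u^{-1}\mu$ are probability measures. Their average is $\mu$, and
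$$dq_k/dp_{0,k}=e^{u_k+\phi},\qquad\phi=\log(d\mu/d\bar p)-\log Z_u .$$
Here $\phi\in L^1(\mu)$, since $D(\mu\|\bar p)\le\bar D$. Every feasible $\boldsymbol U$ in (1) therefore satisfies
$$\sum_k\alpha_kD(U_k\|p_{0,k})=\sum_k\alpha_kD(U_k\|q_k)+\int\phi\,d\mu .$$
This identifies the minimizer and gives $f=\int\phi\,d\mu$. Taking $\boldsymbol U=\boldsymbol P_1$ gives the value $\bar D-f$.

For every ordering of the sensors, the likelihood ratio of $\boldsymbol Q$ against $\boldsymbol P_0$ is $\exp\sum_i\phi(x_i)$. This function is therefore $d\widetilde{\mathbb Q}/d\widetilde{\mathbb P}_0$. Its logarithm has mean $nf$ under $\widetilde{\mathbb P}_1$, which proves (3). ∎

For a general change, $\Delta_j$, $\kappa_j$, $D_{\rm G}$ and $m$ will refer to the balanced pair $(\boldsymbol Q,\boldsymbol P_1)$. If the change is already balanced, then $f=0$ and $\boldsymbol Q=\boldsymbol P_0$.

### B. A Uniform Expansion

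**Theorem 1.** *Fix $B\ge1$ and an integer $s\ge2$. There are a constant $C$ and a sequence $\eta_n\to0$, depending only on $B$ and $s$, with the following property. If $(\boldsymbol Q,\boldsymbol P_1)$ is $B$-regular and*
$$J_{n,s}=D_{\rm G}+\sum_{j=3}^s\kappa_j\,n^{2-j},$$
*then*
$$|I_n-nf-J_{n,s}|\le\eta_nJ_{n,s}+Cn^{1-s}.$$

The alphabet, the number of groups and the distributions may all vary with $n$. For example, suppose that all likelihood ratios among the $2K$ distributions are at most $\beta$. Since $e^{-u_k}=\int e^\phi dp_{0,k}$, the ratios among the $q_k$ are at most $\beta^2$. Thus the densities of $q_k$ and $p_{1,k}$ with respect to $\mu$ lie in $[\beta^{-2},\beta^2]$, and (2) holds with $B=\beta^2$, even if $K=n$.

The theorem follows from two lemmas. The first is the main step.

**Lemma 1.** *Consider a balanced $B$-regular change on a finite alphabet, and an integer $N\ge2$. Put*
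$$\epsilon=\|\Delta_2\|+n^{-1/2},\qquad\delta^2=2\sum_{j=2}^N\kappa_jn^{2-j}.$$
*There are $C$ and $n_0$, depending only on $B$ and $N$, such that if $\epsilon\le1$ and $n\ge n_0$, then*
$$|I_n-\delta^2/2|\le C(\epsilon\delta^2+\epsilon^{N/48}).$$

*Proof Sketch.* We construct a polynomial $U^*$ of the *labeled* samples such that weighting the pre-change law by $1+U^*$ reproduces the post-change generating function through degree $N$. A Gaussian integral and Schwarz's lemma show that the remaining error is small. The polynomial is nearly symmetric in the samples, so erasing the labels hardly changes it, and its variance is about $\delta^2$. The van der Waerden bound for permanents controls the region where the pre-change likelihood is small. The full proof is in Appendices A and B.

**Lemma 2.** *Let $\omega_n$ be the supremum of $|I_n-D_{\rm G}|$ over all balanced $B$-regular changes with $n$ sensors on finite alphabets. Then $\omega_n\to0$.*

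The proof is in Appendix C.

*Proof of Theorem 1.* By Proposition 1, we may assume that the change is balanced.

We may also assume that the alphabet is finite. Fix $n$, and quantize the samples along increasing finite partitions that generate the $\sigma$-field of the $a_{\theta,k}$. Quantization preserves balance and (2). The quantized $a_{\theta,k}$ are conditional expectations, which converge in $L^2$, so $J_{n,s}$ converges. The quantized KL numbers increase to $I_n$.

Bounded values of $n$ are absorbed into $C$. By (2), we have $\kappa_j\le C$, and the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in $[1/B,B]$. Expanding $x-\log(1+x)$ gives
$$c\|\Delta_2\|^2\le D_{\rm G}\le C\|\Delta_2\|^2,\qquad D_{\rm G}=\kappa_2\big(1+O(\|\Delta_2\|)\big).$$
Let $\beta_n=(\omega_n+1/n)^{1/4}$. If $\|\Delta_2\|\ge\beta_n$, then
$$|I_n-J_{n,s}|\le\omega_n+C/n\le C\beta_n^2D_{\rm G}.$$
Otherwise $\epsilon\le2\beta_n$, and we apply Lemma 1 with $N=96s$. We have $\delta^2/2=J_{n,s}(1+O(\epsilon))+O(n^{1-s})$ and $\epsilon^{2s}\le C(\epsilon D_{\rm G}+n^{-s})$. In both cases the claim holds with $\eta_n=C\beta_n$. ∎

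### C. Fixed Groups

A **fixed model** consists of $K$, rational fractions $\boldsymbol\alpha$, and $\boldsymbol P_0,\boldsymbol P_1$. In such a model, $n\to\infty$ along the integers for which every $n\alpha_k$ is an integer.

**Theorem 2.** *Consider a fixed model. If the $n$ sensor distributions under $\boldsymbol Q$ are a rearrangement of those under $\boldsymbol P_1$, then $I_n=nf$. Otherwise $2\le m\le2K-1$, and*
$$I_n-nf\sim\begin{cases}D_{\rm G}>0,&m=2,\\ \kappa_m\,n^{2-m},&m\ge3.\end{cases}$$
*For each $K\ge2$, there is a balanced model with binary samples and $m=2K-1$. In that model, $\lim_{\gamma\to\infty}d_n(\gamma)/\log\gamma\sim n^{2K-3}/\kappa_m$.*

*Proof.* The first claim follows from (3). In the other case, choose $v\in H$ such that $\langle\cdot,v\rangle$ separates the distinct functions among the $a_{\theta,k}$. Then $\langle\Delta_j,v^{\otimes j}\rangle$ is the $j$th moment of a nonzero signed measure on at most $2K$ real points. Its moments of orders $0$ and $1$ vanish. A Vandermonde matrix is invertible, so some moment of order at most $2K-1$ does not vanish. The asymptotics follow from Theorem 1 with $s=m$.

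For the example, put $m=2K-1$ and
$$\alpha_k=2^{1-m}\binom m{2k-2},\qquad p_{0,k}=\mathrm{Ber}\Big(\frac{2k-1}{m+2}\Big),\qquad p_{1,k}=\mathrm{Ber}\Big(1-\frac{2k-1}{m+2}\Big).$$
Take any function of the Bernoulli parameter. The difference between its post- and pre-change averages is $2^{1-m}$ times its $m$th finite difference on the grid $\{1,\dots,m+1\}/(m+2)$. This vanishes for polynomials of degree below $m$, and not for those of degree $m$. Hence the change is balanced and has order $m$. The delay follows from (F3). ∎

Exact balance is not needed for the slowdown to appear. Take a fixed balanced model of order $m\ge3$ on a finite alphabet with positive probabilities. Perturb the post-change probabilities by $O(\varsigma)$, so that their average becomes $\mu'$. The choice $U_k=p_{0,k}+\mu'-\mu$ in (1) gives $f=O(\varsigma^2)$, and Pinsker's inequality gives $q_k=p_{0,k}+O(\varsigma)$. Thus each $\Delta_j$ moves by $O(\varsigma)$. Since Theorem 1 is uniform, $I_n\sim\kappa_mn^{2-m}$ still holds if $\varsigma=o(n^{(1-m)/2})$.

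## IV. Optimal Delay and a Computationally Efficient Test

In this section, the model is fixed, balanced and of order $m\ge3$. Put $\iota_n=\kappa_mn^{2-m}$.

### A. Optimal Delay

Fact (F3) lets $\gamma$ grow before $n$ does. The next theorem removes this restriction. Define $\Psi$ on $(0,\infty)$ by
$$\Psi(e^b-b-1)=e^{-b}+b-1,\qquad b>0 .$$
This is the classical trade-off of the Brownian CuSum [18]. It satisfies $\Psi(x)\sim x$ as $x\to0$ and $\Psi(x)\sim\log x$ as $x\to\infty$.

**Theorem 3.** *For a fixed balanced model of order $m\ge3$,*
$$\lim_{n\to\infty}\ \sup_{\gamma\ge1}\left|\frac{\iota_n\,d_n(\gamma)}{\Psi(\gamma\iota_n)}-1\right|=0 .$$

Thus the delay is about $\kappa_m^{-1}n^{m-2}\log(\gamma n^{2-m})$ while $n^{m-2}\ll\gamma$. Once $n^{m-2}\gg\gamma$, no rule improves to first order on one that ignores the data.

### B. A Computationally Efficient Algorithm

For a balanced change, the Bayesian CuSum in [1] has increment zero, and the rate $nf$ behind the efficient test in [1] is also zero. We use a polynomial of degree $m$ instead. For $v\in H$, let $\pi_m(v)$ be the coefficient of $\zeta^m$ in
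$$\prod_{i=1}^n\big(1+\zeta v(X_i)\big)\prod_{k=1}^K\big(1+\zeta\langle a_{0,k},v\rangle\big)^{-n_k}.\tag{4}$$
Define
$$S=(-1)^{m-1}(m-1)!\,n^{1-m}\sum_k\alpha_k\big[\pi_m(\Sigma_0^{-1}a_{1,k})-\pi_m(\Sigma_0^{-1}a_{0,k})\big],$$
$$\xi=\min(S,1)-\log\mathbb E_0e^{\min(S,1)},$$
where $\mathbb E_0$ is the pre-change expectation. Let $\tau_p$ be the CuSum test with increment $\xi$ and the threshold $b>0$ that solves $e^b-b-1=\gamma|\mathbb E_0\xi|$.

The two expectations are constants that are fixed before the test is run. Each step then takes $O(n)$ operations and density evaluations, since (4) is needed only through degree $m$.

**Theorem 4.** *Consider a fixed balanced model of order $m\ge3$. For all large $n$ and all $\gamma\ge1$, $\mathrm{WARL}(\tau_p)\ge\gamma$. For each $x_0>0$, $\mathrm{WADD}(\tau_p)/d_n(\gamma)\to1$ as $n\to\infty$, uniformly over $\gamma\ge x_0/\iota_n$.*

*Proof Sketch for Theorems 3 and 4.* On the time scale $1/\iota_n$, the partial sums of $\log\ell$ and of $\xi$ have the same Brownian limit. Together with (F2), this handles the case where $\gamma\iota_n$ has a finite positive limit. Change-of-measure bounds handle the limits $0$ and $\infty$. The full proof is in Appendix D.

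## V. Numerical Results

Consider the example in Section I. The space $H$ is spanned by the unit vector $2x-1$. In this coordinate, $(a_{0,1},a_{0,2})=(2/3,-1/3)$ and $a_{1,k}=-a_{0,k}$. Hence $\Sigma_0=\Sigma_1=7/9$ and $\Delta_3=-4/27$, so that
$$m=3,\qquad\kappa_3=16/1029\approx0.0155 .$$
Before the change, the number of ones has generating function $[(4+24y+21y^2+5y^3)/54]^{n/3}$. After the change, the coefficients are reversed. Table II is computed from these two laws.

| $n$ | $nI_n$ | Anonymous slope $1/I_n$ | Labeled slope $1/(n\bar D)$ |
|---|---|---|---|
| 3 | 0.0347 | 87 | 0.65 |
| 6 | 0.0231 | 260 | 0.33 |
| 12 | 0.0184 | 653 | 0.16 |

*Table II. Limiting slope of the optimal delay against $\log\gamma$.*

The slowdown is already present in these small networks.

## VI. Conclusion

For fixed groups in fixed proportions, the first unmatched moment tensor decides whether a larger anonymous network detects faster, saturates, or detects more slowly. In the last case, we found the optimal delay for all false alarm levels.

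Two extensions remain open. One is the behavior of $I_n$ when the spectral gap in (2) closes with $n$. The other is an expansion whose length $s$ grows with $n$.

## Appendix A: Two Auxiliary Lemmas

In Appendices A–C, the change is balanced and $B$-regular, the alphabet is finite, and all probabilities are positive. Constants $c,C>0$ depend only on $B$ and $N$, and $n$ is large in terms of these.

We index $p_{\theta,i}$ and $a_{\theta,i}$ by the sensor $i\le n$. Thus $\sum_ia_{\theta,i}=0$, $|a_{\theta,i}|\le B$ and $\|a_{\theta,i}\|^2\le B$. The symbols $\mathbb P_\theta,\mathbb E_\theta$ refer to the labeled law $\prod_ip_{\theta,i}$, which agrees with $\widetilde{\mathbb P}_\theta$ on symmetric functions. The symbol $\mathbb E_\mu$ refers to $\mu^{\otimes n}$. Put $L_\theta=d\widetilde{\mathbb P}_\theta/d\mu^{\otimes n}$, so that $\ell=L_1/L_0$.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to the complexification $H_{\mathbb C}$. For a real symmetric function $\Phi$ on $\mathcal X^n$ and $v\in H_{\mathbb C}$, let
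$$\widehat\Phi(v)=\mathbb E_\mu\Big[\Phi\prod_i(1+v(X_i))\Big],\qquad G_\theta(v)=\widehat L_\theta(v)=\prod_i(1+\langle a_{\theta,i},v\rangle).$$
Let $z$ be a standard complex Gaussian vector in $H_{\mathbb C}$, and let $\Gamma\sim\mathrm{Gamma}(n+1,1)$ be independent of it. Put
$$w=z/\sqrt\Gamma,\qquad V_\theta=\frac1n\sum_i|\langle a_{\theta,i},z\rangle|^2,\qquad F_{\theta,j}=(n/\Gamma)^j(1+V_\theta/\Gamma)^{n-j}.$$
The next lemma adapts the permanent bound of [4].

**Lemma 3.** *For $0\le j\le N$, the following hold.*

*(a) $\mathbb E_\mu\Phi^2=\mathbb E|\widehat\Phi(w)|^2$.*

*(b) If $|\mathcal A|=j$, then $\prod_{i\notin\mathcal A}|1+\langle a_{\theta,i},w\rangle|^2\le e^j(1+V_\theta/\Gamma)^{n-j}$.*

*(c) $\mathbb Ee^{(1+c)V_\theta}\le C$. Also $\mathbb E[F_{\theta,j}\mid z]\le Ce^{V_\theta}$, with constant $1$ when $j=0$, and*
$$\mathbb E[F_{\theta,j}\mathbf 1\{\Gamma<n/4\}\mid z]\le Ce^{V_\theta}\big(\mathbf 1\{V_\theta>n/4\}+e^{-cn}\big).$$

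*In particular, $\mathbb E_\mu L_\theta^2\le C$.*

*Proof.* (a) Write the Hoeffding decomposition $\Phi=\sum_j\sum_{|\mathcal A|=j}\phi_j(X_{\mathcal A})$, with symmetric $\phi_j\in H^{\otimes j}$. Then
$$\mathbb E_\mu\Phi^2=\sum_j\binom nj\|\phi_j\|^2,\qquad\widehat\Phi(v)=\sum_j\binom nj\langle\phi_j,v^{\otimes j}\rangle .$$
The variables $\langle\phi_j,z^{\otimes j}\rangle$ are orthogonal with second moments $j!\|\phi_j\|^2$, and $\mathbb E\Gamma^{-j}=(n-j)!/n!$. This gives (a).

(b) Since $\sum_ia_{\theta,i}=0$, we have $\sum_i|1+\langle a_{\theta,i},w\rangle|^2=n(1+V_\theta/\Gamma)$. Apply the arithmetic-geometric mean inequality and $(n/(n-j))^{n-j}\le e^j$.

(c) We have $\mathbb Ee^{(1+c)V_\theta}=\det(\mathrm{Id}-(1+c)M_{\theta,2})^{-1}$. This is bounded for $c=1/(2B)$, because $M_{\theta,2}$ has trace at most $B$ and eigenvalues at most $1-1/B$. For $0<u\le\infty$,
$$\begin{aligned}\mathbb E[F_{\theta,j}\mathbf 1\{\Gamma<u\}\mid z]&=\frac{n^j}{n!}\int_0^u(r+V_\theta)^{n-j}e^{-r}dr\\&\le\frac{n^j(n-j)!}{n!}\,e^{V_\theta}\int_0^{u+V_\theta}\frac{r^{n-j}e^{-r}}{(n-j)!}\,dr .\end{aligned}$$
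The last integral is at most $1$, and it is at most $e^{-cn}$ if $u+V_\theta\le n/2$. ∎

**Lemma 4.** *Every symmetric event $E$ satisfies $\mathbb E_1[|\log\ell|;E]\le C\sqrt{\mathbb P_1(E)}+Ce^{-cn}$.*

*Proof.* **Step 1: an exceptional event.** Let $A_{ij}=1+a_{0,j}(X_i)$. Then $L_0=\operatorname{per}(A)/n!$, and each row of $A$ has average one. Put
$$\bar a_j=\frac1n\sum_ia_{0,j}(X_i),\qquad\Theta_{jl}=\frac1n\sum_iA_{ij}A_{il}.$$
By balance, their means under $\mathbb P_1$ are $0$ and $1+\langle a_{0,j},a_{0,l}\rangle$. Let $\mathcal B$ be the symmetric event that one of these variables deviates from its mean by more than a small constant $c_0$. Hoeffding's inequality gives $\mathbb P_1(\mathcal B\mid X_i)\le Cn^2e^{-cn}$ for every $i$.

Under $\mathbb P_0$, the variable $\ell$ is the conditional expectation of the labeled likelihood ratio given the unordered sample. Jensen's inequality for $x\log^+x$ gives
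$$\mathbb E_1[\log^+\ell;\mathcal B]\le\sum_i\mathbb E_1\Big[\log^+\frac{p_{1,i}}{p_{0,i}}(X_i);\mathcal B\Big]\le Cn^3(\bar D+1)e^{-cn}.\tag{5}$$

**Step 2: a lower bound on the permanent.** Let $A'$ be a nonnegative matrix whose rows and columns all have average one. Then
$$-\log L_0\le\frac1n\sum_{i,j}A'_{ij}\log\frac{A'_{ij}}{A_{ij}}\le\frac1n\sum_{i,j}\frac{(A'_{ij}-A_{ij})^2}{A_{ij}}.\tag{6}$$
To see this, write $A_{ij}=r_iA^*_{ij}s_j$ with $A^*/n$ doubly stochastic [19]. The Egorychev–Falikman theorem [20], [21] states that $\operatorname{per}(A^*/n)\ge n!/n^n$. Hence $L_0\ge\prod_ir_i\prod_js_j$. The first inequality in (6) now follows from $\sum A'_{ij}\log(A'_{ij}/A^*_{ij})\ge0$, and the second from $\log x\le x-1$.

**Step 3: the choice of $A'$.** Consider the symmetric matrices
$$\mathcal M=\operatorname{diag}(1+\bar a_j)-\frac1n(\Theta-\mathbf 1\mathbf 1^T),\qquad\mathcal M_0=\mathrm{Id}-\frac1n\big(\langle a_{0,j},a_{0,l}\rangle\big)_{j,l}.$$
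The matrix $\mathrm{Id}-\mathcal M_0$ has the same nonzero eigenvalues as $M_{0,2}$, so $\|\mathcal M_0^{-1}\|_{2\to2}\le B$. Its entries are at most $B/n$ in absolute value. The identity $\mathcal M_0^{-1}=\mathrm{Id}+(\mathrm{Id}-\mathcal M_0)\mathcal M_0^{-1}$ then gives $\|\mathcal M_0^{-1}\|_{\infty\to\infty}\le1+B^2$.

Outside $\mathcal B$, both operator norms of $\mathcal M-\mathcal M_0$ are at most $2c_0$. For small $c_0$, the vector $u=-\mathcal M^{-1}\bar a$ therefore satisfies $\|u\|_\infty\le1/2$ and $\|u\|_2\le C\|\bar a\|_2$. Also $\sum_ju_j=0$, because $\mathcal M\mathbf 1=\mathbf 1$ and $\sum_j\bar a_j=0$. Set
$$A'_{ij}=A_{ij}\Big(1+u_j-\frac1n\sum_lA_{il}u_l\Big)\ge0 .$$
Its rows have average one, and column $j$ has average $1+\bar a_j+(\mathcal Mu)_j=1$. Row $i$ contributes to the right side of (6) the variance of $u$ under the weights $A_{ij}/n$. Thus, outside $\mathcal B$,
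$$\log^-L_0\le\frac1n\sum_{i,j}A_{ij}u_j^2\le C\|\bar a\|_2^2 .$$
Moreover, $\mathbb E_1\|\bar a\|_2^4\le n\sum_j\mathbb E_1\bar a_j^4\le C$.

**Step 4: conclusion.** We have $\log^+\ell\le\log^+L_1+\log^-L_0$, and
$$\mathbb E_1(\log^+L_1)^2\le C\,\mathbb E_\mu L_1^2\le C,\qquad\mathbb E_1(\log^-\ell)^2\le C\,\mathbb E_1\ell^{-1}\le C .$$
Hence $|\log\ell|-\mathbf 1_{\mathcal B}\log^+\ell$ has a bounded second moment under $\mathbb P_1$. The Cauchy–Schwarz inequality and (5) finish the proof. ∎

## Appendix B: Proof of Lemma 1

Put $\rho=\epsilon^{1/3}\le1$, and note that $\delta\le C\epsilon$. In this appendix, $\|\cdot\|_2$ is the $L^2(\mathbb P_0)$ norm.

**Step 1: labeled polynomials.** Define operators $\mathcal C_i$ on $H$ by $\langle u,\mathcal C_iv\rangle=\operatorname{Cov}_{p_{0,i}}(u,v)$. Then $0\preceq\mathcal C_i\preceq B\,\mathrm{Id}$ and $\frac1n\sum_i\mathcal C_i=\Sigma_0$.

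Take a symmetric $h\in H^{\otimes j}$ and a set $\mathcal A$ of $j$ sensors. Let $h_{\mathcal A}$ be $h(X_{\mathcal A})$, centered in each variable $X_i$ with respect to $p_{0,i}$. Such variables are orthogonal under $\mathbb P_0$ for distinct sets. Put $U_j(h)=\sum_{|\mathcal A|=j}h_{\mathcal A}$. Independence gives
$$\mathbb E_0\Big[U_j(h)\prod_i(1+v(X_i))\Big]=\sum_{|\mathcal A|=j}\Big\langle h,\bigotimes_{i\in\mathcal A}\mathcal C_iv\Big\rangle\prod_{i\notin\mathcal A}(1+\langle a_{0,i},v\rangle).\tag{7}$$
It also gives $\mathbb E_0U_j(h)^2=\langle h,T_jh\rangle$, where
$$T_j=\frac1{j!}\sum_{i_1,\dots,i_j\text{ distinct}}\mathcal C_{i_1}\otimes\dots\otimes\mathcal C_{i_j}=\frac{n^j}{j!}\big(\Sigma_0^{\otimes j}+O(1/n)\big)\tag{8}$$
in operator norm. In particular, $T_j$ is invertible on symmetric tensors, and its inverse has norm at most $Cn^{-j}$.

Divide (7) by $G_0(v)$, and expand the $j$ factors $(1+\langle a_{0,i},v\rangle)^{-1}$ in each summand. The lowest term is $\langle T_jh,v^{\otimes j}\rangle$. For $j<k\le N$, the term of degree $k$ has the form $\langle T_{k,j}h,v^{\otimes k}\rangle$, where $T_{k,j}h$ is symmetric and $\|T_{k,j}h\|\le Cn^j\|h\|$.

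**Step 2: matching the generating function.** Near $v=0$,
$$\log\frac{G_1(v)}{G_0(v)}=\sum_{j\ge2}\langle\lambda_j,v^{\otimes j}\rangle,\qquad\lambda_j=(-1)^{j-1}\frac nj\Delta_j .\tag{9}$$
For $2\le j\le N$, we have $n^{-j/2}\|\lambda_j\|\le C\min(\rho^j,\delta)$. The bound by $\rho^j$ uses $\|\Delta_2\|\le\rho^3$ when $j=2$, and $n^{1-j/2}\le\rho^{3(j-2)}\le\rho^j$ when $j\ge3$.

Write $G_1/G_0=1+\sum_{k\ge2}\langle R_k,v^{\otimes k}\rangle$ with symmetric $R_k$. Exponentiating (9) gives, for $k\le N$,
$$\|R_k\|\le Cn^{k/2}\rho^k,\qquad\|R_k-\lambda_k\|\le Cn^{k/2}\epsilon\delta .$$
For $2\le k\le N$, define
$$h_k=T_k^{-1}\Big(R_k-\sum_{2\le j<k}T_{k,j}h_j\Big),\qquad g_k=k!\,n^{-k}(\Sigma_0^{-1})^{\otimes k}\lambda_k .$$
Using (8) and $n^{-1/2}\le\epsilon\le\rho$, induction on $k$ gives
$$\|h_k\|\le Cn^{-k/2}\rho^k,\qquad\|g_k\|\le Cn^{-k/2}\delta,\qquad\|h_k-g_k\|\le Cn^{-k/2}\epsilon\delta .\tag{10}$$
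Let $U^*=\sum_kU_k(h_k)$ and $U=\sum_kU_k(g_k)$. By (8), (10) and orthogonality,
$$\|U^*-U\|_2\le C\epsilon\delta,\qquad\mathbb E_0U^2=\delta^2(1+O(1/n)).\tag{11}$$

**Step 3: the remainder.** Let $\bar U$ be the conditional expectation of $U^*$ under $\mathbb P_0$ given the unordered sample. Put $\Phi=L_1-L_0(1+\bar U)$. Then $\widehat\Phi$ equals $G_1-G_0$ minus the sum over $j$ of (7) with $h=h_j$. By the choice of the $h_j$, the ratio $\Upsilon=\widehat\Phi/G_0$ has no Taylor terms of degree at most $N$.

Let $Y$ be the largest of the following functions of $z$, where $\theta\in\{0,1\}$ and $2\le j\le N$:
$$\frac{|\langle\Delta_2,z^{\otimes2}\rangle|^{1/2}}\rho,\qquad\Big(\frac1n\sum_i|\langle a_{\theta,i},z\rangle|^3\Big)^{1/3},\qquad\frac1\rho\Big(n^{-j/2}\sum_{|\mathcal A|=j}\Big|\Big\langle h_j,\bigotimes_{i\in\mathcal A}\mathcal C_iz\Big\rangle\Big|\Big)^{1/j}.$$
By Gaussian hypercontractivity [22], the $L^p$ norm of $\langle h,z^{\otimes j}\rangle$ is at most $C_{p,j}\|h\|$, whatever the dimension. Together with (10), this gives $\mathbb EY^p\le C_p$ for every $p$.

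Let $\mathcal G=\{\Gamma\ge n/4,\ Y\le\rho^{-1/2}/4\}$. On $\mathcal G$, take $v=\zeta w$ with $|\zeta|\le\rho^{-1/2}$. Then $v=\chi z/\sqrt n$ for a scalar $\chi$ with $|\chi|\rho Y\le1/2$. Since $n^{-1/2}\le\rho^3$, it follows that
$$n|\langle\Delta_2,v^{\otimes2}\rangle|\le\tfrac14,\qquad\sum_i|\langle a_{\theta,i},v\rangle|^3\le\tfrac18,\qquad\sum_{|\mathcal A|=j}\Big|\Big\langle h_j,\bigotimes_{i\in\mathcal A}\mathcal C_iv\Big\rangle\Big|\le2^{-j}.$$
In particular, each $|\langle a_{\theta,i},v\rangle|\le1/2$. The bound $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$ gives $|G_1(v)/G_0(v)|\le C$.

Hence $\zeta\mapsto\Upsilon(\zeta w)$ is analytic and bounded by $C$ on the disc $|\zeta|\le\rho^{-1/2}$. It has a zero of order at least $N+1$ at the origin, so Schwarz's lemma gives $|\Upsilon(w)|\le C\rho^{N/2}$. By Lemma 3,
$$\mathbb E[|\widehat\Phi(w)|^2;\mathcal G]\le C\rho^N\,\mathbb E|G_0(w)|^2\le C\rho^N .$$

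On the whole space, (7) and Lemma 3(b) give $|\widehat\Phi(w)|^2\le C(1+Y)^{2N}\sum_\theta\sum_{j=0}^NF_{\theta,j}$. By Lemma 3(c), the contribution of $\mathcal G^c$ is at most
$$C\sum_\theta\mathbb E\Big[(1+Y)^{2N}e^{V_\theta}\big(\mathbf 1\{Y>\rho^{-1/2}/4\}+\mathbf 1\{V_\theta>n/4\}+e^{-cn}\big)\Big].$$
This is at most $C\rho^N$, by the Hölder and Markov inequalities and $\rho\ge n^{-1/6}$. Lemma 3(a) now yields
$$\mathbb E_0|\ell-1-\bar U|=\mathbb E_\mu|\Phi|\le C\epsilon^{N/6}.\tag{12}$$

**Step 4: $U$ is nearly symmetric.** Consider
$$\frac{\prod_i(1+v(X_i))}{G_0(v)}=\sum_{\mathcal A}\prod_{i\in\mathcal A}\frac{v(X_i)-\langle a_{0,i},v\rangle}{1+\langle a_{0,i},v\rangle}.$$
Write its Taylor term of degree $k$ as $S_k(v^{\otimes k})$, where $S_k$ is linear on symmetric tensors. The left side shows that $S_k(h)$ is a symmetric function of the samples.

On the right side, the sets of size $k$ contribute $U_k(h)$. The $O(n^{k-1})$ smaller sets contribute orthogonal terms, each with second moment at most $C\|h\|^2$. Therefore
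$$\|S_k(g_k)-U_k(g_k)\|_2\le Cn^{-1/2}\delta.\tag{13}$$
Conditioning on the unordered sample is a contraction that fixes $\sum_kS_k(g_k)$. Thus (11) and (13) give
$$\|\bar U-U\|_2\le C\epsilon\delta.\tag{14}$$

**Step 5: higher moments of $U$.** The identity $\Sigma_0^{-1}a=a+M_{0,2}\Sigma_0^{-1}a$ shows that $\sup|\Sigma_0^{-1}a_{\theta,i}|\le C$. Hence $\sup|g_k|\le Cn^{1-k}\le Cn^{-k/2}$. Each summand of $U_k(g_k)$ therefore has supremum norm at most $Cn^{-k/2}$ and $L^2$ norm at most $Cn^{-k/2}\delta$.

Expand $\mathbb E_0U_k(g_k)^4$ over quadruples of sets. A quadruple contributes zero if some sensor occurs in exactly one set. The remaining quadruples are of two kinds.

- In $O(n^{2k})$ quadruples, every sensor that occurs does so exactly twice. Applying Cauchy–Schwarz one variable at a time bounds each term by the product of the four $L^2$ norms, which is at most $Cn^{-2k}\delta^4$.
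- The others involve at most $2k-1$ sensors, so there are $O(n^{2k-1})$ of them. Using two supremum norms and two $L^2$ norms bounds each term by $Cn^{-2k}\delta^2$.

Consequently,
$$\mathbb E_0U^4\le C(\delta^4+\delta^2/n)\le C\epsilon^2\delta^2,\qquad\mathbb E_0|U|^3\le C\epsilon\delta^2.\tag{15}$$

**Step 6: conclusion.** Let $\beta=\epsilon^{N/12}$ and $E=\{|\ell-1-\bar U|>\beta\}$. By (12),
$$\mathbb P_0(E)\le C\beta,\qquad\mathbb P_1(E)\le\mathbb E_0[1+|\bar U|;E]+C\beta^2\le C\beta^{1/2}.$$
We have $I_n=\mathbb E_0\varphi(\ell)$, where $\varphi(x)=x\log x-x+1$ satisfies $0\le\varphi(x)\le1+x|\log x|$. Lemma 4 and (15) give
$$\mathbb E_0[\varphi(\ell)+U^2+\ell+1;E]\le C\beta^{1/4}.$$

Outside $E$, write $\ell=1+U+r$. By (14), $\|r\mathbf 1_{E^c}\|_2\le C\epsilon\delta+\beta$. For $x=U+r\ge-1$,
$$|\varphi(1+x)-x^2/2|+(\sqrt{1+x}-1-x/2)^2\le C\min(|x|^3,x^2)\le C(|U|^3+r^2).$$
Also $|x^2-U^2|\le2|Ur|+r^2$. Taking expectations and using (11) and (15) proves Lemma 1. The same bounds give
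$$\mathbb E_0\big(\sqrt\ell-1-U/2\big)^2\le C(\epsilon\delta^2+\epsilon^{N/48}),\tag{16}$$
which is used in Appendix D. ∎

## Appendix C: Proof of Lemma 2

Take any sequence of admissible changes with $n\to\infty$, and write $M_\theta=M_{\theta,2}$. We approximate $L_\theta$ by comparing second moments, as in Janson's contiguity argument [23].

The operators $M_\theta$ lie in the convex set
$$\{M:0\preceq M\preceq(1-1/B)\mathrm{Id},\ \operatorname{tr}M\le B\}.$$
On this set, $\mathcal D(M)=\det(\mathrm{Id}-M^2)^{-1/2}$ and $D_{\rm G}$ are $C$-Lipschitz in the Hilbert–Schmidt norm. Indeed, the gradient of $\mathcal D$ is $\mathcal D(M)M(\mathrm{Id}-M^2)^{-1}$. The gradients of $2D_{\rm G}$ in $\Sigma_1$ and $\Sigma_0$ are $\Sigma_0^{-1}-\Sigma_1^{-1}$ and $\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}$. All three have bounded norm.

**Step 1: the second moment of $L_\theta$.** In probability, $\Gamma/n\to1$ and $\sum_i|\langle a_{\theta,i},w\rangle|^3\to0$. Hence, in probability,
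$$|G_\theta(w)|^2-e^{-\operatorname{Re}\langle M_\theta,z^{\otimes2}\rangle}\to0,\qquad F_{\theta,0}-e^{V_\theta}\to0 .$$
By Lemma 3(c), $e^{V_\theta}$ is uniformly integrable and $\mathbb EF_{\theta,0}\le\mathbb Ee^{V_\theta}$. Thus
$$\mathbb E|F_{\theta,0}-e^{V_\theta}|\le2\,\mathbb E(e^{V_\theta}-F_{\theta,0})^+\to0 .$$
So $|G_\theta(w)|^2\le F_{\theta,0}$ is uniformly integrable, as is $e^{-\operatorname{Re}\langle M_\theta,z^{\otimes2}\rangle}\le e^{V_\theta}$. Diagonalizing $M_\theta$, we obtain
$$\mathbb E_\mu L_\theta^2=\mathbb Ee^{-\operatorname{Re}\langle M_\theta,z^{\otimes2}\rangle}+o(1)=\mathcal D(M_\theta)+o(1).$$

**Step 2: a finite-dimensional approximation.** Fix $\eta\in(0,1)$. Let $\psi_1,\dots,\psi_d$ be orthonormal eigenvectors of $M_0+M_1$ for all its eigenvalues above $\eta$, and let $\Pi$ project onto their span. Then $d\le2B/\eta$ and $\sup|\psi_r|\le C/\eta$. Since $\|M_\theta(\mathrm{Id}-\Pi)\|^2\le\eta\operatorname{tr}M_\theta$, the operator $M'_\theta=\Pi M_\theta\Pi$ satisfies $\|M_\theta-M'_\theta\|\le C\sqrt\eta$.

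Let $Z=n^{-1/2}\sum_i(\psi_r(X_i))_{r\le d}$. It has mean zero and covariance $\mathrm{Id}$ under $\mu^{\otimes n}$, and mean zero and covariance $\mathrm{Id}-M'_\theta$ under $\mathbb P_\theta$. Let $\Lambda_\theta$ be the density of $\mathcal N(0,\mathrm{Id}-M'_\theta)$ with respect to $\mathcal N(0,\mathrm{Id})$.

The functions $\Lambda_\theta$ are uniformly bounded and Lipschitz, and the dimension and the $\psi_r$ are bounded. By the Lindeberg central limit theorem, both $\mathbb E_\theta\Lambda_\theta(Z)$ and $\mathbb E_\mu\Lambda_\theta(Z)^2$ equal $\mathcal D(M'_\theta)+o(1)$. Therefore
$$\mathbb E_\mu\big(L_\theta-\Lambda_\theta(Z)\big)^2=\mathcal D(M_\theta)-\mathcal D(M'_\theta)+o(1)\le C\sqrt\eta+o(1).\tag{17}$$

**Step 3: truncation.** For $T\ge1$, let $\chi_T(x,y)$ be $y$ times the value of $\log(y/x)$ clipped to $[-T,T]$. This function is Lipschitz on the positive quadrant.

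Lemma 4, applied to the whole space, gives $\mathbb P_1(|\log\ell|>T)\le C/T$. Applied to this event, it gives
$$I_n=\mathbb E_\mu\chi_T(L_0,L_1)+O(T^{-1/2})+o(1).$$
Under $\mathcal N(0,\mathrm{Id}-M'_1)$, the quadratic function $\log(\Lambda_1/\Lambda_0)$ has mean $D_{\rm G}+O(\sqrt\eta)$ and variance at most $C\|M_1'-M_0'\|^2\le C$. The central limit theorem therefore gives
$$\mathbb E_\mu\chi_T(\Lambda_0(Z),\Lambda_1(Z))=D_{\rm G}+O(\sqrt\eta+1/T)+o(1).$$
With (17), we get $\limsup|I_n-D_{\rm G}|\le CT^{-1/2}+C_T\eta^{1/4}$. Let $\eta\to0$ and then $T\to\infty$. ∎

## Appendix D: Proofs of Theorems 3 and 4

Constants may now depend on the fixed model. By Theorem 2, $I_n\sim\iota_n$. By (F1), we may work in the i.i.d. model.

**Step 1: the statistic $S$.** In the notation of Appendix B, $S=S_m(g_m)$. Every finite quantization of the model has $\Delta_j=0$ for $j<m$, and thus $\epsilon=n^{-1/2}$. Take $N=96m$. By (8) and (13), $\|U-S\|_2\le Cn^{(1-m)/2}$. Then (11) and (16) give
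$$\mathbb E_0(\sqrt\ell-1-S/2)^2+|\mathbb E_0S^2-2\iota_n|\le Cn^{3/2-m}.\tag{18}$$
The constant does not depend on the quantization. As the quantization is refined with $n$ fixed, $\ell$ converges in $L^1(\mathbb P_0)$, $S$ converges boundedly in probability, and $\kappa_m$ converges. So (18) holds on the original alphabet, where its right side is $o(\iota_n)$.

The mean of (4) is $1$ under $\mathbb P_0$ and $G_1(\zeta v)/G_0(\zeta v)$ under $\mathbb P_1$. Hence, by (9),
$$\mathbb E_0S=0,\qquad\mathbb E_1S=\langle\lambda_m,g_m\rangle=2\iota_n .$$
For bounded $v\in H$, the coefficient of $\zeta$ in the logarithm of (4) is $\sum_iv(X_i)$. It has mean zero under both laws, so its $L^p$ norms are $O(\sqrt n)$. For $r\ge2$, the coefficient of $\zeta^r$ is $O(n)$, hence $O(n^{r/2})$. Thus $\pi_m(v)$ has $L^3$ norm $O(n^{m/2})$, and $\mathbb E_\theta|S|^3=O(\iota_n^{3/2})$.

Taylor's formula now gives $\log\mathbb E_0e^{\min(S,1)}\sim\iota_n$. For large $n$, therefore,
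$$\mathbb E_0e^\xi=1,\qquad\mathbb E_0\xi\sim-\iota_n,\qquad\mathbb E_1\xi\sim\iota_n,\qquad\xi\le1.\tag{19}$$

**Step 2: false alarms.** Let $g(x)=e^x-x-1$. We have $g(x^+)\le g(x)$, and (19) gives $\mathbb E_0g(x+\xi)=g(x)+|\mathbb E_0\xi|$. With no change, $g(W[t]^+)-t|\mathbb E_0\xi|$ is therefore a supermartingale. Optional stopping and Fatou's lemma give
$$\mathrm{WARL}(\tau_p)\ge g(b)/|\mathbb E_0\xi|=\gamma .$$

For the uniform statements, it suffices to treat sequences $\gamma=\gamma_n\ge1$ along which $\gamma\iota_n\to x\in[0,\infty]$.

**Step 3: the case $0<x<\infty$.** Let $y=\sqrt\ell-1$. By (18), $y^2/\iota_n$ is uniformly integrable under $\mathbb P_0$, and $\mathbb E_0y^2\sim\iota_n/2$. The variable $2y-S$ has mean $-\mathbb E_0y^2$ and variance $o(\iota_n)$. Also $\log\ell=2y-y^2+O(|y|^3)$ for $|y|\le1/2$.

Kolmogorov's inequality and the law of large numbers show that, with no change,
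$$\sum_{t\le u/\iota_n}\log\ell(X^n[t])=\sum_{t\le u/\iota_n}S(X^n[t])-u+o_{\mathbb P}(1),$$
uniformly for $u$ in bounded intervals. By Step 1, the same holds with $\xi$ in place of $\log\ell$.

By the invariance principle, both processes converge jointly to $\sqrt2\,\mathcal W_u-u$, where $\mathcal W$ is a standard Brownian motion. If the change is at time one, Le Cam's third lemma [24] shows that both converge to $\sqrt2\,\mathcal W_u+u$.

Suppose that the threshold tends to $b\in(0,\infty)$. For either CuSum, $\iota_n\tau$ then converges in law to the time at which the limit process, reflected at zero, hits $b$. The means also converge. Indeed, in each block of $\lceil1/\iota_n\rceil$ steps, the increments sum to more than $b+1$ with probability bounded away from zero, which gives uniform geometric tails.

The limiting means solve $g''\mp g'=1$ with $g(0)=g'(0)=0$. The worst delay of a CuSum test occurs at $\nu=1$. Hence, for both tests,
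$$\iota_n\mathrm{WARL}\to e^b-b-1,\qquad\iota_n\mathrm{WADD}\to e^{-b}+b-1 .$$
This gives $\iota_n\mathrm{WADD}(\tau_p)\to\Psi(x)$.

If $e^{b'}-b'-1<x$, then the mixture CuSum with threshold $b'$ eventually has WARL below $\gamma$. By (F2), its WADD is a lower bound on $d_n(\gamma)$. Increasing $b'$ gives $\liminf\iota_nd_n(\gamma)\ge\Psi(x)$.

**Step 4: the case $x=\infty$.** Wald's identity and (19) give
$$\mathrm{WADD}(\tau_p)\le(b+1)/\mathbb E_1\xi\sim\log(\gamma\iota_n)/\iota_n .$$
For the converse, we use a window argument as in [25]. Let $\tau$ be feasible, and assume without loss of generality that $d=\mathrm{WADD}(\tau)\le2\log(\gamma\iota_n)/\iota_n$. Fix $\lambda>1$, and put $T=\lceil\lambda d\rceil$. There is a time $\nu$ with $\mathbb P^\infty(\tau\ge\nu)>0$ and
$$\mathbb P^\infty(\tau<\nu+T\mid\tau\ge\nu)\le2T/\gamma ,$$
since otherwise $\mathbb E^\infty\tau\le\gamma/2$. If the change is at $\nu$, the same conditional probability is at least $1-1/\lambda$, by Markov's inequality.

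Condition on $\tau\ge\nu$, and stop the observations at $\min(\tau,\nu+T-1)$. By Wald's identity, the KL divergence between the two stopped laws is at most $I_nd$. Data processing gives
$$I_nd\ge(1-1/\lambda)\log\frac\gamma{2T}-\log2\ge(1-1/\lambda-o(1))\log(\gamma\iota_n).$$
Let $\lambda\to\infty$.

**Step 5: the case $x=0$.** Stopping at each step with probability $1/\gamma$ gives $d_n(\gamma)\le\gamma$.

Conversely, let $\tau$ be feasible with $d=\mathrm{WADD}(\tau)\le\gamma$. Fix $\lambda>1$, and put $T=\lceil\lambda\gamma\rceil$. By Pinsker's inequality, the pre- and post-change laws of $T$ samples are within total variation distance $\beta=\sqrt{TI_n/2}\to0$. For each $\nu$ with $\mathbb P^\infty(\tau\ge\nu)>0$, it follows that
$$\mathbb E^\infty[\min(\tau-\nu+1,T)\mid\tau\ge\nu]\le d+T\beta,\qquad\mathbb P^\infty(\tau\ge\nu+T\mid\tau\ge\nu)\le1/\lambda+\beta .$$
Summing over consecutive windows gives
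$$\gamma\le\mathbb E^\infty\tau\le\frac{d+T\beta}{1-1/\lambda-\beta}.$$
Since $T\le(\lambda+1)\gamma$, we get $d\ge(1-1/\lambda-o(1))\gamma$. Letting $\lambda\to\infty$ shows that $d_n(\gamma)\sim\gamma\sim\Psi(\gamma\iota_n)/\iota_n$.

Steps 2–5 prove Theorem 3, and Steps 2–4 prove Theorem 4. ∎
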